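\documentclass[aps,pra,onecolumn,nofootinbib,10pt]{revtex4-2}
\usepackage{amsmath,amsthm,amssymb,physics,dsfont}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathcal{F}}
\newcommand{\Cr}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathds{1}}

\begin{document}

\title{Block grids for mixed-dimensional codes: Absolutely maximally entangled states for almost all local dimensions at any fixed number of parties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantum code of dimension $K$ can be pure on a subsystem $S$ only if $K\dim S\le\dim S^c$. We prove that this condition is nearly sufficient when the number of parties $n$ is fixed and the local dimensions are large, whatever their prime factors. There is a constant $c=c(n)>0$ such that, if all local dimensions are at least $d\ge d_0(n)$, one $K$-dimensional code is exactly pure on every subsystem with $K\dim S\le(1-d^{-c})\dim S^c$. Such a system therefore has an absolutely maximally entangled (AME) state whenever no bipartition is within a factor $1-d^{-c}$ of being balanced. In particular, for each fixed $n$, the dimension vectors that admit an AME state have density one. In the same range of local dimensions, the Singleton bound of Gonz\'alez-Lociga and Ball for pure mixed-dimensional codes is attained up to the factor $1-d^{-c}$ and rounding. A polynomial margin is necessary: for $n\ge3$, the existence theorem fails for every $c>2$. The proof extends the combinatorial grid method from three parties to any number, by replacing the entries of the grid with entangled states of adjustable Schmidt spectrum.
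\end{abstract}
\maketitle

\section{Introduction}

A quantum device assembled from different physical systems has a Hilbert space $\mathbb{H}=\bigotimes_{i=1}^n\mathbb{C}^{D_i}$ whose local dimensions need not be related to one another. Two basic questions about such a space are how large an error-correcting code it contains, and whether it contains an absolutely maximally entangled (AME) state. The latter is a pure state that is maximally mixed on the side of smaller dimension of every bipartition. Random states have this property approximately across strongly unbalanced bipartitions \cite{HLW}. Exact constructions usually rely on a finite field or ring shared by the parties, and unrelated dimensions offer none.

This notion of AME state was considered by Huber \textit{et al.} \cite{HESG}, who found an example on one qubit and three qutrits and excluded other systems by shadow inequalities. Ball and Zhang \cite{BZ} defined the dimensional minimum distance of a code, proved a Singleton bound for it and constructed further AME states. Gonz\'alez-Lociga and Ball \cite{GB} developed the weight enumerators of these codes. They obtained many non-existence results and a stronger Singleton bound for pure codes. They also built tripartite AME states from grids of probabilities, in a way related to \cite{SC}, and suggested extending the grid method to more parties.

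Much less is known about existence in general. Bryan, Reichstein and Van Raamsdonk \cite{BRV} determined when all single-party reductions can be maximally mixed, which settles the case of three parties. States with maximally mixed reductions on a prescribed number of parties have been obtained from mixed orthogonal arrays \cite{GBZ,SSCZ,PZFZ} and from algebraic geometry codes and phase matrices \cite{FJXY}. Codes over mixed alphabets were constructed in \cite{WYFO}. These constructions need arithmetic relations among the dimensions, or treat only subsystems with few parties. For equal dimensions, AME states exist in all large prime powers \cite{HC} and, by the existence of designs \cite{Keevash}, in all large dimensions; see \cite{Pandya} for this deduction and for recent explicit thresholds. To our knowledge, there was no $n\ge4$ for which AME states were known on a set of dimension vectors of positive density.

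In this work we show that, once the local dimensions are large, arithmetic matters only close to the limit set by the Schmidt decomposition. Our main result, Theorem \ref{thm:main}, provides constants $c=c(n)>0$ and $d_0(n)$ with the following property. If $D_i\ge d\ge d_0$ for all $i$, then for each $K\le\dim\mathbb{H}$ there is a $K$-dimensional code that is pure simultaneously on all subsystems $S$ with
\begin{equation}\label{eq:margin}
K\dim S\le(1-d^{-c})\dim S^c .
\end{equation}
No code is pure on a subsystem with $K\dim S>\dim S^c$. We make no assumption on the prime factors or the relative sizes of the $D_i$. It follows that, for fixed $n$, all but $O(N^{n-c/2})$ of the dimension vectors with entries at most $N$ admit an AME state. It also follows that the pure Singleton bound of \cite{GB} is asymptotically sharp as the smallest local dimension grows. The theorem covers systems in which the AME equations far outnumber the unknowns. On the other hand, $d_0$ is very large, so it gives no information on qubits and qutrits, and it does not cover exactly balanced bipartitions.

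The proof has a quantum part and a combinatorial part. In the first, each entry of a grid is replaced by an entangled state on a small box of basis vectors. Attaching quantum states to classical words appears in \cite{RTGA}. In \cite{SZZL,Pandya}, interference between the terms of a superposition is removed by attaching states with orthogonal supports on the larger side of each bipartition, and we use this device when the bipartition is far from balanced. For the other bipartitions we construct states whose spectrum can be adjusted across one bipartition without affecting the rest. Here we borrow the use of anticommuting matrices from Zhu's masking of real states \cite{Zhu}. In the combinatorial part, we build the required grids in arbitrary large dimensions, using the polynomial nets of Faure \cite{Faure,RT} and additive secret sharing.

Section \ref{sec:def} fixes the notation and defines block grids. Section \ref{sec:quantum} turns a block grid into a code, and Section \ref{sec:grids} constructs block grids. The two are combined in Section \ref{sec:main} to prove the existence theorem. Section \ref{sec:codes} applies it to the Singleton bounds. Section \ref{sec:ame} applies it to AME states and shows that the margin in Eq. \eqref{eq:margin} cannot be dropped.

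\section{Pure codes and block grids}\label{sec:def}

Throughout, $n\ge2$ and $D_i\ge2$. The computational basis of party $i$ is indexed by $\{0,\dots,D_i-1\}$.

\begin{notation}
For $S\subseteq[n]=\{1,\dots,n\}$ we write $S^c=[n]\setminus S$ and $\dim S=\prod_{i\in S}D_i$, with $\dim\emptyset=1$. For sizes $m_i$ we write $m_S=\prod_{i\in S}m_i$, and for weights $u_i$ we write $u(S)=\sum_{i\in S}u_i$. Constants implied by $O(\cdot)$ depend only on $n$.
\end{notation}

Two vectors have \textit{orthogonal supports on} $T$ if their reductions to $T$ have orthogonal ranges. In that case the partial trace over $T$ of their outer product vanishes.

\begin{definition}
A code with orthonormal basis $\ket{\psi_1},\dots,\ket{\psi_K}$ is pure on $S$ if
\begin{equation}\label{eq:pure}
\Tr_{S^c}\ketbra{\psi_\mu}{\psi_\nu}=\delta_{\mu\nu}\frac{\id_S}{\dim S}\qquad\text{for all }\mu,\nu .
\end{equation}
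\end{definition}

Eq. \eqref{eq:pure} is the Knill-Laflamme condition \cite{KL} with constants $\Tr(E)/\dim[n]$ for the errors $E$ supported in $S$. Thus a pure $(((D_1,\dots,D_n),K,D))$ code in the sense of \cite{BZ,GB} is a code that is pure on every $S$ with $\dim S<D$. A state is AME if its span is pure on every $S$ with $\dim S\le\dim S^c$. If Eq. \eqref{eq:pure} holds, the $K\dim S$ vectors $(\bra{x}_S\otimes\id_{S^c})\ket{\psi_\mu}$ are non-zero and orthogonal, so
\begin{equation}\label{eq:schmidt}
K\dim S\le\dim S^c .
\end{equation}

We organize the subsystems on which a code should be pure by means of integer weights.

\begin{definition}
A weighted family $(u,\F)$ consists of positive integers $u_1,\dots,u_n$ with even sum $2k\ge4$ and a family $\F$ of subsets of $[n]$, such that $\emptyset\in\F$, no two members of $\F$ are complementary, and $u(S)\le k$ for all $S\in\F$. The members of $\Cr=\{S\in\F: u(S)=k\}$ are called critical.
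\end{definition}

Fix block sizes $m_1,\dots,m_n$. A \textit{block} of party $i$ is a subset of $\{0,\dots,D_i-1\}$ of size $m_i$. A \textit{box} is a product $B=B_1\times\dots\times B_n$ of blocks, and its \textit{$S$-face} is $B_S=\prod_{i\in S}B_i$.

\begin{definition}\label{def:grid}
A block grid for $\F$ is a set of boxes with positive probabilities $p(B)$, summing to one, that obeys two rules for every $S\in\F$.
\begin{enumerate}
\item \textbf{Balance:} Each basis label of the subsystem $S$ lies in $B_S$ with probability $m_S/\dim S$.
\item \textbf{Alignment:} The $S^c$-faces of any two boxes are equal or disjoint.
\end{enumerate}
Its multiplicity is the largest number of boxes with a common $S^c$-face, over all $S\in\F$. Writing $p_S(G)$ for the probability that $B_S=G$, its load at $S$ is
\begin{equation}\label{eq:load}
L_S=\max_F\sum_{B:\,B_{S^c}=F}\frac{p(B)}{p_S(B_S)} .
\end{equation}
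\end{definition}

\begin{example}\label{ex:grid}
If all $m_i=1$, boxes are basis labels $x$. If moreover the multiplicity is one, then $\sum_x\sqrt{p(x)}\ket{x}$ is maximally mixed on each $S\in\F$. For three parties, with $\F$ consisting of $\emptyset$ and the singletons, this is the grid construction of \cite{GB}.
\end{example}

The load has a simple meaning. Suppose that we place a vector in each box, and that the reductions of the vectors with a common $S$-face should add up to a multiple of the identity on that face. The vector in $B$ then needs Schmidt rank at least $m_Sp(B)/p_S(B_S)$. If $m_S=m_{S^c}$, the load is the fraction of an $S^c$-face needed to give these vectors orthogonal supports.

\section{From block grids to quantum codes}\label{sec:quantum}

We show that a load slightly below $1/K$ at every critical set is enough to build a code. The vectors placed in the boxes live on $2k$ auxiliary \textit{sites}, with $k\ge2$, and come from two lemmas. The first is the standard Reed-Solomon construction.

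\begin{lemma}\label{lem:RS}
Let $Q\ge2k$ be a prime power. There are states $\ket{\eta_\theta}\in(\mathbb{C}^Q)^{\otimes2k}$, $\theta\in\mathbb{F}_Q$, that are maximally mixed on any $k$ sites and have pairwise orthogonal supports on any set of more than $k$ sites.
\end{lemma}

\begin{proof}
Consider the polynomials of degree at most $k$ whose coefficient of degree $k$ is $\theta$. Let $\ket{\eta_\theta}$ be the equal superposition of their vectors of values at $2k$ distinct points. For fixed $\theta$, any $k$ values can be prescribed and determine the polynomial. Any $k+1$ values determine $\theta$.
\end{proof}

For $q=2^s$, call the integers $0,\dots,q^2-1$ \textit{labels}. A \textit{row} is a set of labels $\{vq,\dots,vq+q-1\}$. A \textit{dyadic set} consists of $2^r$ consecutive labels starting at a multiple of $2^r$.

\begin{lemma}\label{lem:tune}
Let $q=2^s>4^k$ and $Q=q^3$. Consider $2k$ sites, each with space $\mathbb{C}^q\otimes\mathbb{C}^Q$, and a set $X$ of $k$ sites. There are resolutions of the identity $\{P_\lambda\}$ on $X$ and $\{P'_\lambda\}$ on $X^c$ into $q^2$ orthogonal projectors of equal rank, indexed by the labels, with the following property.

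Let $A_1,\dots,A_\ell$ be dyadic sets in one row, where $\ell\le3s$. Let $A'_1,\dots,A'_\ell$ be pairwise disjoint dyadic sets in one row, with $|A'_l|=|A_l|$. For every probability vector $(\pi_1,\dots,\pi_\ell)$ there is a state $\ket{g}$ such that:
\begin{enumerate}
\item its reduction to $X$ is $\sum_l\frac{\pi_l}{|A_l|}\sum_{\lambda\in A_l}P_\lambda/\Tr P_\lambda$;
\item its reduction to $X^c$ is supported in the range of $\sum_l\sum_{\lambda\in A'_l}P'_\lambda$;
\item it is maximally mixed on every set of at most $k$ sites other than $X$ and $X^c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a $k\times2k$ matrix whose first row vanishes on $X^c$, whose second row vanishes on $X$, and whose other entries are independent variables. Every maximal minor other than those on $X$ and $X^c$ is a non-zero polynomial. The product of these minors has degree less than $4^k<q$ in each variable, so it is non-zero at some point over $\mathbb{F}_q$. Let $y_1,\dots,y_k$ be the resulting rows. Their span projects bijectively onto every set of $k$ coordinates other than $X$ and $X^c$.

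In particular, its projections onto $X$ and $X^c$ have dimension $k-1$. We can therefore complete the restrictions of $y_1,y_3,\dots,y_k$ to a basis of $\mathbb{F}_q^X$ by one more vector. Write coordinates in this basis as $(v,\alpha,\gamma)$, where $v$ multiplies the new vector, $\alpha$ multiplies $y_1$ and $\gamma\in\mathbb{F}_q^{k-2}$. Define coordinates $(v',\beta,\gamma)$ on $\mathbb{F}_q^{X^c}$ in the same way from $y_2,y_3,\dots,y_k$. For fixed $v$ and $v'$, the words
\begin{equation}\label{eq:coset}
y=\big((v,\alpha,\gamma),(v',\beta,\gamma)\big)
\end{equation}
form a coset of the span.

Identify $\mathbb{F}_q$, as a set, with the $s$-bit integers, and let $a\cdot\alpha$ be the inner product of bit strings. Put $\ket{\tilde a}=q^{-1/2}\sum_\alpha(-1)^{a\cdot\alpha}\ket{\alpha}$ and
\begin{equation*}
P_{vq+a}=\ketbra{v}{v}\otimes\ketbra{\tilde a}{\tilde a}\otimes\id ,
\end{equation*}
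where the identity acts on $\gamma$ and on the factors $\mathbb{C}^Q$ in $X$. Define $P'_\lambda$ likewise.

Now let $v$ and $v'$ index the rows containing the $A_l$ and the $A'_l$. If $A_l$ and $A'_l$ have size $2^r$ and start at $vq+a$ and $v'q+a'$, set
\begin{equation*}
\omega_l(\alpha,\beta)=(-1)^{a\cdot\alpha+a'\cdot\beta+\alpha_0\beta_0+\dots+\alpha_{r-1}\beta_{r-1}},
\end{equation*}
where $\alpha_0,\dots,\alpha_{r-1}$ and $\beta_0,\dots,\beta_{r-1}$ are the lowest bits. The state $q^{-1}\sum_{\alpha,\beta}\omega_l(\alpha,\beta)\ket{\alpha}\ket{\beta}$ is maximally entangled on the lowest $r$ bits and is a product of Hadamard basis states on the others. Let $\Gamma_l=\sigma_z^{\otimes(l-1)}\otimes\sigma_x\otimes\id$ act on the $3s$ qubits of the factor $\mathbb{C}^Q$ at the first site. These are anticommuting Hermitian unitaries. Summing over the coset in Eq. \eqref{eq:coset}, define
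\begin{equation*}
\ket{g_l}=q^{-k/2}\sum_y\omega_l(\alpha,\beta)\ket{y}\otimes\Gamma_l\ket{\eta_0},\qquad \ket{g}=\sum_l\sqrt{\pi_l}\ket{g_l}.
\end{equation*}
The reductions of $\ket{g_l}$ to $X$ and $X^c$ are proportional to $\sum_{\lambda\in A_l}P_\lambda$ and $\sum_{\lambda\in A'_l}P'_\lambda$. The $A'_l$ are disjoint, so the $\ket{g_l}$ have orthogonal supports on $X^c$. This proves the first two claims.

For the third, write
\begin{equation*}
\ket{g}=q^{-k/2}\sum_y\ket{y}\otimes V(y)\ket{\eta_0},\qquad V(y)=\sum_l\sqrt{\pi_l}\,\omega_l(\alpha,\beta)\Gamma_l .
\end{equation*}
The coefficients are real, so $V(y)$ is Hermitian, and anticommutation gives $V(y)^2=\id$. Hence $V(y)$ is a unitary on one site, and $V(y)\ket{\eta_0}$ is maximally mixed on any $k$ sites. Let $R\ne X,X^c$ have $k$ sites. Distinct words $y$ differ on $R^c$, and their restrictions to $R$ run through $\mathbb{F}_q^R$. Thus $\ket{g}$ is maximally mixed on $R$. A smaller set of sites lies in at least $k+1\ge3$ sets of size $k$, and so in one such $R$.
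\end{proof}

\begin{theorem}\label{thm:gridtocode}
Let $(u,\F)$ be a weighted family, let $q\ge16^k$ be a power of $4$, and put $m_i=q^{(4|\Cr|+3)u_i}$. Suppose that $\F$ has a block grid with these block sizes and multiplicity at most $\Lambda$. If $6K\Lambda\le\sqrt q$ and
\begin{equation}\label{eq:loadcond}
KL_S\le1-\frac{6K\Lambda}{\sqrt q}\qquad\text{for all }S\in\Cr,
\end{equation}
then there is a $K$-dimensional code that is pure on every $S\in\F$.
\end{theorem}

\begin{proof}
Write $q=2^s$ and $Q=q^3$. Give $u_i$ of the $2k$ sites to party $i$. Each site carries one register $\mathbb{C}^q\otimes\mathbb{C}^Q$ for each critical set, and one further register $\mathbb{C}^Q$. The sites of party $i$ then have total dimension $m_i$. For every block of party $i$, fix an identification of its span with the space of these sites. For $S\in\Cr$ we apply Lemma \ref{lem:tune} to the registers of $S$, taking for $X$ the $k$ sites of the parties in $S$.

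\textit{Cutting the boxes into pieces.} For each $S\in\Cr$ and each $S$-face $G$, partition $[0,q^2)$ into half-open intervals $I_S(B)$, one for each box with $B_S=G$, of length $q^2p(B)/p_S(G)$. Given a box $B$, map $[0,1)$ affinely onto each of its intervals $I_S(B)$. Cut $[0,1)$ at the multiples of $q^{-3/2}$, and at every point that one of these maps sends to a multiple of $q$. Since $|\Cr|\le2^n\le4^k\le\sqrt q$, this gives at most $q^{3/2}+|\Cr|q\le2q^{3/2}$ intervals $\Theta$.

A \textit{piece} is a triple $x=(\mu,B,\Theta)$ with $1\le\mu\le K$. Its weight is $p(x)=p(B)|\Theta|$, and $I_S(x)$ denotes the image of $\Theta$ in $I_S(B)$. For $S\in\F$, at most $2K\Lambda q^{3/2}$ pieces have a given $S^c$-face.

Identify the label $\lambda$ with the interval $[\lambda,\lambda+1)$. Then $I_S(x)$ has length at most $\sqrt q$, and the labels that it meets lie in one row. The labels that it contains entirely split into at most $2s$ dyadic sets, and it meets at most two others, which we regard as dyadic sets of size one. Call these sets $A_1,\dots,A_\ell$, where $\ell\le2s+2\le3s$. Let $\pi_l$ be the fraction of $I_S(x)$ lying in $A_l$. Note that
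\begin{equation*}
\sum_l|A_l|\le|I_S(x)|+2\le2\sqrt q .
\end{equation*}

\textit{Packing the labels on the complement.} Fix $S\in\Cr$ and an $S^c$-face. By Eq. \eqref{eq:loadcond}, the sum of $\sum_l|A_l|$ over the pieces with this face is at most
\begin{equation*}
Kq^2L_S+4K\Lambda q^{3/2}\le q\,(q-2\sqrt q).
\end{equation*}
Assign these pieces to rows one after another, reserving $\sum_l|A_l|$ labels for each and opening a new row when a piece does not fit. A row that has been closed holds more than $q-2\sqrt q$ labels, so $q$ rows suffice. Within a row, lay out sets of the sizes $|A_l|$ consecutively in order of decreasing size. The sizes are powers of two, so these sets are dyadic. Each piece thus receives sets $A'_l$ as in Lemma \ref{lem:tune}, and distinct pieces with this face receive disjoint labels. Let $\ket{g_{S,x}}$ be the state given by the lemma.

\textit{The code.} Each piece shares an $S^c$-face, for some $S\in\F$, with fewer than $2^n\cdot2K\Lambda q^{3/2}\le Q$ other pieces. We can therefore choose $\theta(x)\in\mathbb{F}_Q$ greedily so that such pieces get different values. Regard
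\begin{equation*}
\ket{\Psi_x}=\ket{\eta_{\theta(x)}}\otimes\bigotimes_{S\in\Cr}\ket{g_{S,x}}
\end{equation*}
as a vector in the span of the box of $x$, and define
\begin{equation*}
\ket{\psi_\mu}=\sum_{x=(\mu,B,\Theta)}\sqrt{p(x)}\ket{\Psi_x}.
\end{equation*}

Let $S\in\F$. The vectors of any two distinct pieces have orthogonal supports on $S^c$. If their $S^c$-faces differ, this follows from alignment. If the faces agree and $S$ is critical, it follows from the second claim of Lemma \ref{lem:tune}. If they agree and $S$ is not critical, then $S^c$ has more than $k$ sites and Lemma \ref{lem:RS} applies. All cross terms in Eq. \eqref{eq:pure} therefore vanish.

It remains to add the reductions of the pieces with a given $\mu$ and a given $S$-face $G$. Let $\id_G$ be the projector onto the span of $G$. If $S$ is not critical, each reduction is $\id_G/m_S$. If $S$ is critical, all registers other than those of $S$ are maximally mixed, because no other critical set equals $S$ or $S^c$. Extend $P_\lambda$ by the identity on these registers, so that its rank is $m_S/q^2$. As $p(x)=p_S(G)|I_S(x)|/q^2$, the first claim of Lemma \ref{lem:tune} gives
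\begin{equation*}
p(x)\Tr_{S^c}\ketbra{\Psi_x}{\Psi_x}=\frac{p_S(G)}{m_S}\sum_\lambda\big|I_S(x)\cap[\lambda,\lambda+1)\big|\,P_\lambda .
\end{equation*}
The intervals $I_S(x)$ of these pieces partition $[0,q^2)$. In both cases the pieces therefore contribute $p_S(G)\id_G/m_S$ in total. By balance, the sum over $G$ is $\id_S/\dim S$. This proves Eq. \eqref{eq:pure}, and the case $S=\emptyset$ shows that the $\ket{\psi_\mu}$ are orthonormal.
\end{proof}

\section{Construction of block grids}\label{sec:grids}

When $m_i$ does not divide $D_i$, the blocks of party $i$ must overlap somewhere. Overlaps conflict with alignment and increase the load. We deal with this by using $h$ different systems of blocks, whose overlaps lie in different places. We then arrange that the position of a face reveals which system it belongs to. At any given place at most one system is irregular, and the cost is a factor $1+O(1/h)$.

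\subsection{Fractional partitions}

\begin{lemma}\label{lem:frac}
Let $m\ge3$, $h\ge1$ and $M\ge8hm^3$ be integers. For each $j\in\{0,\dots,h-1\}$ there are a map $\beta_j$ from $[0,1)$ to the $m$-subsets of $\{0,\dots,M-1\}$ and a coloring $\chi_j:[0,1)\to\{0,1,2,3\}$ with the following properties.
\begin{enumerate}
\item Each value of $\beta_j$ is taken on an interval of length $fm/M$, where $0<f\le1$ is called its weight. The weights of the values containing any given element sum to one. We write $f_j(t)$ for the weight of $\beta_j(t)$.
\item Every $x\in\beta_j(t)$ satisfies $|x/M-t|\le1/(8h)$.
\item On a half-open interval of length at most $m/M$, the map $\beta_j$ takes at most five values.
\item If $\chi_j(t)=\chi_j(t')$, then $\beta_j(t)$ and $\beta_j(t')$ are equal or disjoint.
\item We have $\chi_j(t)=0$ and $f_j(t)=1$ unless $|t-(j+\frac12)/h|\le1/(8h)$.
\end{enumerate}
If $m$ divides $M$, the values of $\beta_j$ form a partition and all have weight one.
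\end{lemma}

\begin{proof}
A \textit{chain} is a set of $m^2-m+1$ elements, split into $E=\{e_0,\dots,e_{m-1}\}$ and sets $H_1,\dots,H_{m-1}$ of size $m-1$. It carries the following blocks, for $1\le l\le m-1$:
\begin{equation*}
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|ccc}
\text{block}&E&H_l\cup\{e_l\}&H_l\cup\{e_{l-1}\}\\ \hline
\text{weight}&1/m&l/m&1-l/m\\
\text{color}&1&2&3
\end{array}
\end{equation*}
The elements of $H_l$ have total weight one. So does each $e_l$, since $1/m+l/m+1-(l+1)/m=1$ and the terms without a block, at $l=0$ and $l=m-1$, are zero.

Let $r$ be the remainder of $M$ modulo $m$. Place $r$ chains consecutively, starting at the element $m\lfloor(j+\frac12)M/(hm)\rfloor$. They occupy fewer than $m^3\le M/(8h)$ elements, and this number is congruent to $r$ modulo $m$. Split the elements before and after them into ordinary blocks of $m$ consecutive elements, with weight $1$ and color $0$.

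List the ordinary blocks and the chains from left to right. Within a chain, list $E$ first, and then the two blocks containing $H_l$ for $l=1,\dots,m-1$. Give the blocks consecutive half-open intervals of lengths $fm/M$ in this order. This defines $\beta_j$ and $\chi_j$, and properties 1 and 4 hold. An ordinary block or a chain on the elements $x_0,\dots,x_1-1$ receives exactly $[x_0/M,x_1/M)$, which gives properties 2 and 5. Finally, an ordinary block and a pair of blocks containing $H_l$ each occupy length $m/M$. An interval as in property 3 meets at most two such groups and at most one block $E$.
\end{proof}

\subsection{Grids with nearly optimal load}

Let $b$ be the least power of two with $b\ge n$.

\begin{theorem}\label{thm:grid}
There is a positive integer $C_1=C_1(n)$ such that the following holds for every power $h$ of $b$ that is sufficiently large in terms of $n$. Let $(u,\F)$ be a weighted family, let $m\ge3$ be an integer and put $m_i=m^{u_i}$. Assume that
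\begin{enumerate}
\item[(a)] $D_i\ge h^{C_1}m_i^3$ for all $i$,
\item[(b)] $\dim S/m_S\le\dim S^c/m_{S^c}$ for all $S\in\F$,
\item[(c)] $\dim S^c\le h\dim S$ for all $S\in\Cr$.
\end{enumerate}
Then $\F$ has a block grid with block sizes $m_i$, multiplicity at most $h^{C_1}$ and
\begin{equation*}
L_S\le\Big(1+\frac{C_1}{h}\Big)\frac{\dim S}{\dim S^c}\qquad\text{for all }S\in\Cr .
\end{equation*}
\end{theorem}

\begin{proof}
We describe a random box and let $p$ be its distribution. The block of party $i$ will be specified by a zone $z'_i$ of its basis, a position $t_i$ in that zone and a common index $j$. For $A\subseteq[n]$, the symbols $t_A$, $z_A$ and $z'_A$ denote tuples indexed by $A$.

Put $\mathcal{T}=\{S^c:S\in\F\}$ and $\mathcal{R}=\Cr\cup\mathcal{T}$, a disjoint union. Every member of $\mathcal{R}$ has weight at least $k$. Hence a set $A$ with $u(A)\le k$ contains no member of $\mathcal{R}$ other than, possibly, itself.

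\textit{Zones.} Let $\mathcal{Z}=(\mathbb{Z}/h^2\mathbb{Z})^{\mathcal{R}}$ and $Y=|\mathcal{Z}|\le h^{2^{n+1}}$. List $\mathcal{Z}$ lexicographically as $\zeta_0,\dots,\zeta_{Y-1}$. From one element to the next, each coordinate increases by $0$ or $1$ modulo $h^2$. Divide the basis of party $i$ into $Y$ consecutive zones, the zone $\zeta_y$ starting at $m_i\lfloor yD_i/(m_iY)\rfloor$. All zones but the last have size divisible by $m_i$. By (a), with $C_1$ large, the size $M_i$ of any zone of party $i$ satisfies
\begin{equation*}
8hm_i^3\le\frac{D_i}{2Y}\le M_i\le\frac{2D_i}{Y}.
\end{equation*}
Apply Lemma \ref{lem:frac} in every zone, with block size $m_i$. Write $\chi_{i,j}$ and $f_{i,j}$ for the coloring and the weight function of the \textit{last} zone of party $i$.

To \textit{round} $z_i=\zeta_y$, choose a uniform real number in $[yD_i/Y,(y+1)D_i/Y)$ and let $z'_i$ be the zone containing its integer part. Then $z'_i$ is $\zeta_y$ or $\zeta_{y+1}$. If $z_i$ is uniform, a zone of size $M_i$ is obtained with probability $M_i/D_i$.

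\textit{Positions.} Let $a_i$ be the least integer with $b^{a_i}\ge2D_i/(m_iY)$. For every zone of party $i$,
\begin{equation}\label{eq:cells}
h\le M_i/m_i\le b^{a_i}\le4bM_i/m_i .
\end{equation}
Let $\mathcal{A}=\F\cup\{S^c:S\in\Cr\}$ and $\sigma=\log_bh+\max_{A\in\mathcal{A}}a(A)$. Choose a uniformly random polynomial $\varphi(\xi)$ over $\mathbb{F}_b$ of degree less than $\sigma$. Fix distinct $\xi_1,\dots,\xi_n\in\mathbb{F}_b$, and identify $\mathbb{F}_b$ with the digits in base $b$. Define $t_i\in[0,1)$ by taking its first $a_i$ digits to be the first $a_i$ coefficients of $\varphi$ in powers of $\xi-\xi_i$, and its other digits independent and uniform. The first $a_i$ digits specify an interval of length $b^{-a_i}$, which we call the \textit{cell} of $t_i$.

By the Chinese remainder theorem, initial segments of these expansions with at most $\sigma$ coefficients in total are independent and uniform. Segments with at least $\sigma$ coefficients in total determine $\varphi$. This gives two properties.
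\begin{enumerate}
\item[(P1)] For $A\in\mathcal{A}$, the tuple $t_A$ is uniform on $[0,1)^A$. For each $i\notin A$, the integer $\lfloor ht_i\rfloor$ is uniform and independent of $t_A$.
\item[(P2)] For $T\in\mathcal{T}$, at most $h^2(2bY)^n$ polynomials give prescribed cells on $T$.
\end{enumerate}
To check (P2), put $e_i=D_i/m_i$ and $e_A=\prod_{i\in A}e_i$. Assumptions (b) and (c) give $e_T\ge\sqrt{e_{[n]}}$ and $e_A\le\sqrt{he_{[n]}}$ for $A\in\mathcal{A}$. Since $e_i/Y\le b^{a_i}\le2be_i$, we obtain $b^{\sigma-a(T)}\le h^2(2bY)^n$.

\textit{The random box.} Choose $j\in\{0,\dots,h-1\}$ uniformly and independently of $(\varphi,t)$. For $T\in\mathcal{T}$, define the \textit{class} $\kappa_T$ to be the color vector $(\chi_{i,j}(t_i))_{i\in T}$ if this vector is non-zero, and to be the index $j$ otherwise. For each $T$ there are at most $h+4^n$ classes. Assign to them arcs $J_\kappa\subset\mathbb{Z}/h^2\mathbb{Z}$, separated by at least $n$ unused residues, of the common size
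\begin{equation*}
h'=\lfloor h^2/(h+4^n)\rfloor-n=h-O(1).
\end{equation*}
Also let $I_j=\{jh,\dots,jh+h-1\}$. These arcs partition $\mathbb{Z}/h^2\mathbb{Z}$.

For $z\in\mathcal{Z}^n$ and $R\in\mathcal{R}$, put $\ell_R(z)=\sum_{i\in R}z_{i,R}$. Given $(j,\varphi,t)$, choose $z$ uniformly subject to
\begin{equation}\label{eq:shares}
\ell_S(z)\in I_j\quad(S\in\Cr),\qquad \ell_T(z)\in J_{\kappa_T}\quad(T\in\mathcal{T}).
\end{equation}
Round the $z_i$ independently, and let $B_i$ be the block $\beta_j(t_i)$ of the zone $z'_i$. From now on $M_i$ is the size of this zone.

Different constraints in Eq. \eqref{eq:shares} involve different coordinates, and a constraint on a sum leaves every proper subset of its terms uniform. Together with the observation on $\mathcal{R}$ above, this gives the first of two further properties. The second follows from the ordering of $\mathcal{Z}$.
\begin{enumerate}
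\item[(Z1)] Let $u(A)\le k$. Given $(j,\varphi,t)$, the tuple $z_A$ is uniform if $A\notin\mathcal{R}$, and is uniform subject only to the constraint on $\ell_A$ if $A\in\mathcal{R}$.
\item[(Z2)] If two tuples $z_R$ can be rounded to the same $z'_R$, their values of $\ell_R$ are at cyclic distance at most $n$.
\end{enumerate}

\textit{Balance.} Let $S\in\F$. By (Z1), the distribution of $z_S$ given $(j,t)$ does not depend on $t$, and its average over $j$ is uniform. Thus a given tuple of zones $z'_S$ has probability $\prod_{i\in S}M_i/D_i$. Moreover, by (P1), $t_S$ is uniform and independent of $(j,z'_S)$. Given $(j,z'_S)$, property 1 of Lemma \ref{lem:frac} shows that a basis label in these zones lies in $B_S$ with probability $\prod_{i\in S}m_i/M_i$. The product is $m_S/\dim S$.

\textit{Alignment.} Let $T\in\mathcal{T}$, and consider two outcomes whose $T$-faces intersect. They have the same zones $z'_T$, and so by (Z2) the same class. We claim that they have the same index $j$. This is clear if the class is an index. Otherwise some $i\in T$ has non-zero color in both outcomes. The two blocks of party $i$ intersect, so by property 2 the two positions differ by at most $1/(4h)$. By property 5, the two values of $j/h$ then differ by at most $1/(2h)$, which proves the claim. The outcomes thus have the same index and the same colors on $T$. Their blocks on $T$ are equal, by property 4 in a last zone and because the blocks form a partition in any other zone. We have also shown that a $T$-face determines $j$.

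\textit{Multiplicity.} A $T$-face determines $j$ and confines each $t_i$, $i\in T$, to an interval of length at most $m_i/M_i$. By Eq. \eqref{eq:cells}, this interval meets at most $4b+1$ cells. Property (P2) then bounds the number of polynomials. Given the polynomial, each party outside $T$ has at most $Y$ zones and, by property 3, at most five blocks in each. The number of boxes with this face is at most
\begin{equation*}
(4b+1)^n\,h^2(2bY)^n\,(5Y)^n\le h^{C_1}.
\end{equation*}

\textit{Load.} Let $S\in\Cr$, let $T=S^c$ and fix a $T$-face $F$. The sum in Eq. \eqref{eq:load} equals $\E[\mathbf{1}_{B_T=F}/p_S(B_S)]$. Define the random variables
\begin{equation*}
U=\prod_{i\in S}\frac1{f_{i,j}(t_i)},\qquad W=\frac1{\Pr(j\mid z'_S)},
\end{equation*}
where the conditional probability is evaluated at the outcome. The weight of $B_i$ is $f_{i,j}(t_i)$ in the last zone and $1$ in the others. Counting only the outcomes with the same index $j$, the computation used for balance gives
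\begin{equation}\label{eq:pS}
p_S(B_S)\ge\frac{m_S}{\dim S}\cdot\frac1{UW}.
\end{equation}
We estimate $W$, $U$ and the probability of $F$ in turn.

The index $j$ is determined by $\ell_S(z)$. By (Z2), $W=1$ unless $\ell_S(z)$ is one of the first or last $n$ elements of $I_j$. In all cases, since $z_S$ is uniform and $M_i/D_i\le2/Y$, Bayes' rule gives
\begin{equation*}
\Pr(j\mid z'_S)\ge\Pr(z_S\mid z'_S)\ge2^{-n}\Pr(z'_S\mid z_S).
\end{equation*}
Each $z_S$ has at most $2^n$ roundings, so the average of $W$ over the rounding of $z_S$ is at most $4^n$. Given $(j,t,z'_T)$, the value $\ell_S(z)$ is still uniform on $I_j$, because $S$ and $T$ are disjoint. Hence
\begin{equation}\label{eq:W}
\E[W\mid j,t,z'_T]\le1+2n4^n/h .
\end{equation}

Given $(j,\varphi,t_T)$, the positions $t_i$, $i\in S$, are independent and uniform on their cells. A block of a last zone of size $M$ contributes at most $m_i/M$ to the integral of $1/f_{i,j}$. By property 3 and Eq. \eqref{eq:cells}, the mean of $1/f_{i,j}$ on a cell is therefore at most $20b$. By property 5, $U=1$ unless $\lfloor ht_i\rfloor=j$ for some $i\in S$. This event is determined by $(j,\varphi)$, and by (P1) its probability given $(j,t_T)$ is at most $n/h$. Hence
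\begin{equation}\label{eq:U}
\E[U\mid j,t_T]\le1+n(20b)^n/h .
\end{equation}

The event $B_T=F$ fixes $j$ and $z'_T$, and confines $t_T$ to a set of volume at most $\prod_{i\in T}m_i/M_i$. By (Z1), the distribution of $z_T$ given $(j,t)$ is at most $h^2/h'$ times the uniform one. Using (P1), we find
\begin{equation}\label{eq:F}
\Pr(B_T=F)\le\frac1h\prod_{i\in T}\frac{m_i}{M_i}\cdot\frac{h^2}{h'}\prod_{i\in T}\frac{M_i}{D_i}=\big(1+O(1/h)\big)\frac{m_T}{\dim T}.
\end{equation}

Both $B_T$ and $U$ are functions of $(j,t,z'_T)$. The class $\kappa_T$ depends only on $(j,t_T)$, so by (Z1) they are independent given $(j,t_T)$. We can therefore apply Eqs. \eqref{eq:pS}--\eqref{eq:F} in succession, to obtain
\begin{equation*}
\E\left[\frac{\mathbf{1}_{B_T=F}}{p_S(B_S)}\right]\le\big(1+O(1/h)\big)\frac{\dim S}{m_S}\cdot\frac{m_T}{\dim T}.
\end{equation*}
Since $m_S=m_T=m^k$, this is the required bound once $C_1$ is large enough.
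\end{proof}

\section{The existence theorem}\label{sec:main}

To combine the two constructions we need bounded integer weights that single out the nearly balanced bipartitions.

\begin{lemma}\label{lem:weights}
There are positive integers $C_2$ and $k_0$, depending only on $n$, with the following property. Let $\Cr\subseteq\F$ be families of subsets of $[n]$. Suppose that $w\in\mathbb{R}^n$ satisfies $w_i\ge C_2$ for all $i$ and
\begin{equation*}
|w(S^c)-w(S)|\le1\quad(S\in\Cr),\qquad w(S^c)-w(S)\ge C_2\quad(S\in\F\setminus\Cr).
\end{equation*}
Then there are positive integers $u_i$ with sum $2k$, where $2\le k\le k_0$, such that $u(S)=k$ on $\Cr$ and $u(S)<k$ on $\F\setminus\Cr$.
\end{lemma}

\begin{proof}
Project $w$ orthogonally onto the subspace defined by $u(S^c)=u(S)$ for all $S\in\Cr$. There are finitely many possible $\Cr$, so this moves $w$ by a distance bounded in terms of $n$. For large $C_2$, the projection has positive entries and satisfies $u(S^c)>u(S)$ on $\F\setminus\Cr$. The subspace is rational and these inequalities are strict. Hence there is a rational solution, and after scaling a solution in even integers. Fix one such solution for each of the finitely many pairs $(\Cr,\F)$ that have one. This bounds $k$.
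\end{proof}

\begin{theorem}\label{thm:main}
For every $n\ge2$ there are constants $0<c<1$ and $d_0$ with the following property. Let $d\ge d_0$, let $D_1,\dots,D_n\ge d$ and let $1\le K\le\dim[n]$. Then $\bigotimes_{i=1}^n\mathbb{C}^{D_i}$ contains a $K$-dimensional code that is pure on every $S\subseteq[n]$ with
\begin{equation*}
K\dim S\le(1-d^{-c})\dim S^c .
\end{equation*}
\end{theorem}

\begin{proof}
Define, in terms of $n$ only,
\begin{equation*}
C_3=4k_0(C_1+3)(2^{n+2}+3),\qquad C=\max(C_2,\,C_1+3C_3),\qquad c_1(n)=\tfrac14\,C^{-2^n-1}.
\end{equation*}
We first prove the statement with the exponent $c_1=c_1(n)$, under the extra assumption $K\le d^{c_1}$. Let $\F$ be the family of all $S$ with $K\dim S\le(1-d^{-c_1})\dim S^c$. We may assume that it is non-empty. It then contains $\emptyset$, and no two of its members are complementary.

Let $h_0$ be the least power of $b$ with $h_0\ge d^{2c_1}$. There are at most $2^n$ ratios $\dim S^c/\dim S$ with $S\in\F$. Thus one of the $2^n+1$ disjoint open intervals $(h_0^{C^r},h_0^{C^{r+1}})$, $0\le r\le2^n$, contains none of them. Call it $(h,h^C)$. For large $d$,
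\begin{equation*}
d^{2c_1}\le h\qquad\text{and}\qquad h^C\le(bd^{2c_1})^{C^{2^n+1}}\le d .
\end{equation*}
Let $\Cr$ consist of the $S\in\F$ whose ratio is at most $h$. The other ratios are at least $h^C$. Lemma \ref{lem:weights}, applied to $w_i=\log_hD_i$, gives a weighted family $(u,\F)$ with $k\le k_0$ whose critical sets are exactly those in $\Cr$.

Put $q=h^{2(C_1+3)}$, $m=q^{4|\Cr|+3}$ and $m_i=m^{u_i}$. Then $q$ is a power of $4$, it is at least $16^k$ for large $d$, and $m_{[n]}\le h^{C_3}$. We check the assumptions of Theorem \ref{thm:grid}. Assumption (a) holds because $D_i\ge h^C$. Assumption (b) holds for a critical set because $m_S=m_{S^c}$, and for any other member of $\F$ because its ratio is at least $m_{[n]}$. Assumption (c) is the definition of $\Cr$.

We obtain a block grid of multiplicity at most $\Lambda=h^{C_1}$. Since $K\le h$, we have $6K\Lambda/\sqrt q\le6h^{-2}$. Since $d^{-c_1}\ge h^{-1/2}$, every $S\in\Cr$ satisfies
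\begin{equation*}
KL_S\le(1+C_1/h)(1-h^{-1/2})\le1-6h^{-2}
\end{equation*}
when $d$, and hence $h$, is large. Theorem \ref{thm:gridtocode} now gives the code.

For general $K$, take $c=c_1(n)c_1(n+1)$. As $c\le c_1(n)$, the case $K\le d^{c_1(n)}$ is already covered. Otherwise add a reference party $0$ of dimension $K$. All $n+1$ local dimensions are at least $d'=d^{c_1(n)}$, and $(d')^{-c_1(n+1)}=d^{-c}$. Apply the first part to this system, with code dimension one. It gives a state that is maximally mixed on $\{0\}\cup S$ for every $S$ in the statement. Writing this state as $K^{-1/2}\sum_\mu\ket{\mu}\ket{\psi_\mu}$ yields Eq. \eqref{eq:pure} for all such $S$. If there is no such $S$, any $K$-dimensional subspace will do.
\end{proof}

In the remaining sections, $c$ and $d_0$ are the constants of Theorem \ref{thm:main}.

\section{Bounds on mixed-dimensional codes}\label{sec:codes}

\subsection{Pure Singleton bound}

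The Singleton bound for pure codes in \cite{GB} states that $K\le\dim[n]/(\dim S)^2$ whenever $\dim S<D$. For large local dimensions, no other bound can improve on it by more than a vanishing proportion, apart from rounding.

\begin{corollary}\label{cor:singleton}
Let $D_1,\dots,D_n\ge d\ge d_0$ and $D\ge2$. Let $\delta$ be the largest value of $\dim S$ below $D$. The largest $K$ for which a pure $(((D_1,\dots,D_n),K,D))$ code exists, taken to be $0$ if there is none, satisfies
\begin{equation*}
\left\lfloor(1-d^{-c})\frac{\dim[n]}{\delta^2}\right\rfloor\le K\le\frac{\dim[n]}{\delta^2}.
\end{equation*}
\end{corollary}

\begin{proof}
The minimum of $\dim S^c/\dim S$ over the sets with $\dim S<D$ is $\dim[n]/\delta^2$. Apply Theorem \ref{thm:main} and Eq. \eqref{eq:schmidt}.
\end{proof}

\subsection{Pure and impure codes}

It was observed in \cite{GB} that the pure bound can lie strictly below the general one. If distance is measured by the number of parties, we can determine both optima asymptotically. We use the bound of \cite[Theorem 3]{WYFO}: a code that detects all errors on at most $r<n/2$ parties has dimension at most the product of any $n-2r$ of the local dimensions.

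\begin{corollary}\label{cor:impure}
Let $d_0\le d\le D_1\le\dots\le D_n$ and $1\le r<n/2$. Put
\begin{equation*}
\Pi_{\mathrm{all}}=D_1\cdots D_{n-2r},\qquad \Pi_{\mathrm{pure}}=\frac{D_1\cdots D_{n-r}}{D_{n-r+1}\cdots D_n}.
\end{equation*}
The largest dimension of a code that detects all errors on at most $r$ parties lies between $\lfloor(1-d^{-c})\Pi_{\mathrm{all}}\rfloor$ and $\Pi_{\mathrm{all}}$. For pure codes it lies between $\lfloor(1-d^{-c})\Pi_{\mathrm{pure}}\rfloor$ and $\Pi_{\mathrm{pure}}$.
\end{corollary}

\begin{proof}
The minimum of $\dim S^c/\dim S$ over $|S|\le r$ is $\Pi_{\mathrm{pure}}$, which gives the second claim. For the first, restrict each of the last $2r$ parties to a subspace of dimension $D_{n-2r+1}$. The value of $\Pi_{\mathrm{pure}}$ for the restricted system is $\Pi_{\mathrm{all}}$. The compression of an error on $S$ to the restricted system is again an operator on $S$, so a code for that system detects the same errors in $\mathbb{H}$. The upper bound is the one just quoted.
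\end{proof}

Taking $K=1$ shows that an $r$-uniform state exists in these systems whenever $(1-d^{-c})\Pi_{\mathrm{pure}}\ge1$, while $\Pi_{\mathrm{pure}}\ge1$ is necessary. For large local dimensions and outside this narrow window, this answers the question of which heterogeneous systems have $r$-uniform states \cite{GBZ,FJXY}.

\section{Absolutely maximally entangled states}\label{sec:ame}

\subsection{Existence}

Define the \textit{imbalance} of a bipartition with $\dim S\le\dim S^c$ to be $1-\dim S/\dim S^c$.

\begin{theorem}\label{thm:ame}
Fix $n\ge2$.
\begin{enumerate}
\item If $D_1,\dots,D_n\ge d\ge d_0$ and every bipartition has imbalance at least $d^{-c}$, then $\bigotimes_{i=1}^n\mathbb{C}^{D_i}$ contains an AME state.
\item The number of vectors $(D_1,\dots,D_n)\in\{2,\dots,N\}^n$ for which there is no AME state is $O(N^{n-c/2})$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first claim is Theorem \ref{thm:main} with $K=1$. For the second, take $d=\sqrt N$ with $N$ large. At most $nN^{n-1/2}$ vectors have an entry below $d$. Now fix a bipartition and $D_2,\dots,D_n$. The imbalance is below $d^{-c}$ only if $D_1$ lies between $(1-d^{-c})x$ and $x/(1-d^{-c})$, where $x$ is the real value that balances the bipartition. There are $O(N^{1-c/2})$ such integers up to $N$. Summing over the bipartitions and over $D_2,\dots,D_n$ gives the bound.
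\end{proof}

\begin{example}
Let $n\ge4$ be even and consider $(\mathbb{C}^d)^{\otimes(n-1)}\otimes\mathbb{C}^{d'}$. For $d'\le d$, Ball and Zhang obtain AME states from quantum MDS codes \cite[Corollary 10]{BZ}. The case $d'>d$ lies outside that construction, and there is no AME state for $n=4$, $d=2$, $d'=3$ \cite{HESG}. The ratio of dimensions across any bipartition is $d'$ times an odd power of $d$. Theorem \ref{thm:ame} therefore gives an AME state for all sufficiently large $d$ and every integer $d'$ with $1.01\,d\le d'\le d^2$.
\end{example}

\begin{remark}
Let $n\ge4$ be even and let the ratios of the local dimensions be close to one. Each bipartition into equal numbers of parties then imposes about $\dim[n]$ real equations. This makes about $\frac12\binom{n}{n/2}\dim[n]$ equations on $2\dim[n]$ real unknowns, so a count of parameters would predict no solutions.

The ordinary grids of Example \ref{ex:grid} also fail in this regime. Let $S,S'\in\F$ with $\dim S'<\dim S$, and let $g=\gcd(\dim S,\dim S')$. View each point $x$ of such a grid as an edge joining $x_S$ to $x_{S'}$ in a bipartite graph. The weight of a connected component is a multiple of both $1/\dim S$ and $1/\dim S'$, so there are at most $g$ components. The number of points is thus at least $\dim S+\dim S'-g\ge2\dim S'$. Multiplicity one allows at most $\dim S^c$ points. No such grid exists if $\dim S^c<2\dim S'$.
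\end{remark}

\subsection{Nearly balanced bipartitions}

Large local dimensions alone do not guarantee an AME state. To see this we pass from the range of a reduction to its kernel, as in the castling transformation used in \cite{BRV}.

\begin{proposition}\label{prop:gap}
If $\mathbb{H}$ contains an AME state and $\dim S<\dim S^c$, then the imbalance of this bipartition is at least $1/D_i^2$ for every $i\in S^c$.
\end{proposition}

\begin{proof}
Put $T=S^c$ and $A=T\setminus\{i\}$. We may assume that the imbalance is below $1/4$. Then $\dim A=\dim T/D_i\le D_i\dim S=\dim A^c$, so $\rho_A$ is maximally mixed. By the Schmidt decomposition, $P=\id_T-(\dim S)\rho_T$ is a projector of rank $\dim T-\dim S>0$. Its partial trace over party $i$ is a non-zero multiple of $\id_A$, and so has rank $\dim T/D_i$. The partial trace over party $i$ of a rank-one projector has rank at most $D_i$. Hence $\dim T/D_i\le D_i(\dim T-\dim S)$, which is the claim.
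\end{proof}

\begin{example}
For no $d\ge2$ is there an AME state with local dimensions $(d,\,d+1,\,2d+1,\,2d+3)$. Indeed, $(d+1)(2d+1)-d(2d+3)=1$, so this bipartition has positive imbalance below $(d+1)^{-2}$.

For any $n\ge3$, take $D_1=d$, $D_2=\dots=D_{n-1}=d+1$ and $D_n=(d+1)^{n-3}(d^2+d-1)$. The least imbalance is $1/(d^2+d)$, attained at $S=\{n\}$. Proposition \ref{prop:gap} with $i=1$ excludes an AME state. Thus, for $n\ge3$, Theorem \ref{thm:main} and the first claim of Theorem \ref{thm:ame} fail for every exponent $c>2$.
\end{example}

\section{Conclusions}

For a fixed number of parties and large local dimensions, the Schmidt condition $K\dim S\le\dim S^c$ decides the existence of pure codes up to a polynomially small margin. As a result, AME states exist for almost all dimension vectors, and the pure Singleton bound is asymptotically sharp. For fixed $n$, any obstruction to an AME state, whether it comes from weight enumerators or from arithmetic, is confined to systems with a party of bounded dimension or a balanced or nearly balanced bipartition.

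Several questions remain open. The exponent given by our proof is extremely small, while Proposition \ref{prop:gap} only limits it to $2$. We have not treated exactly balanced bipartitions, which occur whenever every local dimension has even multiplicity; there Theorem \ref{thm:gridtocode} has no spare room in which to pack labels. Finally, Corollary \ref{cor:impure} gives the asymptotic size of the best impure codes when distance counts parties, but we do not know the corresponding answer for the dimensional minimum distance.

\end{document}
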